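\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\realsexp}{\overline{\mathbb{R}}}
\newcommand{\ldf}{\underline{F}}
\newcommand{\udf}{\overline{F}}
\newcommand{\lcop}{\underline{C}}
\newcommand{\ucop}{\overline{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sklar's theorem for invariant combinations of imprecise marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coherent bivariate $p$-box need not be an imprecise copula of its marginals. We prove that this half of Sklar's theorem is recovered for every rule that combines arbitrary credal sets on finite chains and commutes with increasing transformations: one set of copulas gives the joint $p$-box for all marginals. We then allow the marginals to be random vectors, for which the only precise copula available is the product. For two marginals, at least one of them multivariate, we determine explicitly the imprecise copulas that always produce a coherent $p$-box, and find that dimension two already imposes all the constraints. For three or more marginals we characterise those that work in all dimensions, and show that no finite dimension suffices to test this.
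\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with separating the dependence between several random quantities from their marginal models when these are imprecise. For precise real marginals the separation is provided by \emph{Sklar's theorem} \cite{sklar}: a copula turns any marginals into a joint distribution, and every joint distribution is obtained in this way.

Montes, Miranda, Pelessoni and Vicig \cite{mmpv} replaced the marginals by $p$-boxes and the copula by the envelopes $\lcop,\ucop$ of a set of copulas. Written for $k$ marginals, their joint model is
\begin{equation}\label{eq:sklar}
\begin{aligned}
\ldf(x_1,\dots,x_k)&=\lcop(\ldf_1(x_1),\dots,\ldf_k(x_k)),\\
\udf(x_1,\dots,x_k)&=\ucop(\udf_1(x_1),\dots,\udf_k(x_k)).
\end{aligned}
\end{equation}
For $k=2$ they proved that it is always coherent, but also that some coherent $p$-boxes are not of this form. This leaves it unclear whether Eq.~\eqref{eq:sklar} describes imprecise dependence in general, or is one construction among many.

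In Section~\ref{sec:real} we shall show that the formula is forced by the property that makes copulas useful, their invariance under increasing transformations. Consider any rule that assigns a joint credal set to arbitrary marginal credal sets on finite chains. If it commutes with increasing maps, then its $p$-boxes are given by Eq.~\eqref{eq:sklar}, with a set of copulas that does not depend on the marginals; and every non-empty closed convex set of copulas occurs. We do not assume that the rule is continuous, monotone, or built from precise models.

In Section~\ref{sec:vector} the marginals are random vectors. Here the precise theory stops: by a theorem of Genest, Quesada Molina and Rodr\'{\i}guez Lallena \cite{genest}, only the product copula can join arbitrary multivariate distributions. We shall see that imprecision removes this obstacle. For two marginals, not both real, we find all the pairs $(\lcop,\ucop)$ for which Eq.~\eqref{eq:sklar} is always coherent. The associative ones form a single family, running from independence to the natural extension, which are the two particular cases studied in \cite{mmpv}. For any number of marginals, the pairs that work in all dimensions are exactly those of the invariant rules for vectors. For fixed $k\geq3$, testing marginals of dimension $d$ determines this class only up to an error of exact order $1/d$.

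Section~\ref{sec:orders} applies the representation to stochastic dominance defined by expectations, a question left open in \cite{mmpv}. Some limitations and open problems are collected in Section~\ref{sec:conclusions}.

\section{Preliminary concepts}

\subsection{Credal sets}

A \emph{credal set} on a finite set $\X$ is a non-empty closed convex set $\M$ of probabilities on $\X$. Credal sets are in one-to-one correspondence with coherent lower previsions, by taking lower envelopes of expectations \cite{walley}. We identify a singleton with its element and call it \emph{precise}. The image of $\M$ under a map $f$ is denoted by $f\M$.

Throughout, \emph{increasing} and \emph{decreasing} are meant in the weak sense, and products of ordered sets carry the product order. For probabilities on a finite ordered set we write $P\succeq P'$ when $P(h)\geq P'(h)$ for every increasing real function $h$. Equivalently \cite{strassen}, there are random variables $X\geq X'$ with respective laws $P$ and $P'$.

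\subsection{Multivariate $p$-boxes}

An \emph{orthant} is a set $\{z:z\leq x\}$ with $x\in\realsexp^d$. A \emph{distribution function} on $\realsexp^d$ is a function that vanishes when some coordinate is $-\infty$, equals $1$ at $(+\infty,\dots,+\infty)$, and gives non-negative volume to every box. As in \cite{mmpv}, no continuity is required, so that the set of distribution functions is compact under pointwise convergence.

\begin{definition}[see \cite{pelessoni} for $d=2$]
A pair $(\ldf,\udf)$ of functions on $\realsexp^d$ is a \emph{coherent $p$-box} when $\ldf$ and $\udf$ are the lower and upper envelopes of a non-empty set of distribution functions.
\end{definition}

By compactness, each bound is then attained at any given point by a distribution function lying between $\ldf$ and $\udf$. The $p$-box of a credal set is the pair of envelopes of its distribution functions. On a finite chain we identify a probability with its distribution function, and a $p$-box with the credal set of all distribution functions between its bounds.

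\subsection{Copulas}

Fix $k\geq2$. A \emph{semicopula} is an increasing function $[0,1]^k\to[0,1]$ that equals $u_i$ whenever all its other arguments are $1$. A \emph{copula} is a semicopula that gives non-negative volume to every box. Copulas are $1$-Lipschitz in each variable and form a compact set in the uniform norm \cite{nelsen}. We denote the product copula by $C_{\rm P}$, and for $k=2$ we let $C_{\rm L}(u,v)=\max\{u+v-1,0\}$ and $C_{\rm M}(u,v)=\min\{u,v\}$.

By an \emph{imprecise copula} we shall mean the pair $(\lcop,\ucop)$ of envelopes of a non-empty set of copulas. This is more restrictive than the axiomatic definition in \cite{mmpv}, as Omladi\v{c} and Stopar showed in \cite{os-final}.

Given distribution functions $F_1,\dots,F_k$ on finite chains and a copula $C$, let $C[F_1,\dots,F_k]$ be the probability whose distribution function is $C(F_1(x_1),\dots,F_k(x_k))$. By Sklar's theorem, every joint probability with these marginals has this form. It is the law of $(F_1^{-1}(U_1),\dots,F_k^{-1}(U_k))$, where $U$ has distribution function $C$. Two known facts follow (for the second, see \cite{scarsini88}):
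\begin{gather}
(f_1\times\dots\times f_k)\,C[F_1,\dots,F_k]=C[f_1F_1,\dots,f_kF_k]\quad\text{for increasing }f_i,\label{eq:cop-inv}\\
F_i\leq F_i'\ \text{for all }i\ \Longrightarrow\ C[F_1,\dots,F_k]\succeq C[F_1',\dots,F_k'].\label{eq:cop-order}
\end{gather}

\section{Combining real marginals}\label{sec:real}

The representation part of Sklar's theorem has been extended to imprecise models in two main ways. Scarsini \cite{scarsini96} obtained it for $2$-monotone joint capacities. Omladi\v{c} and Stopar \cite{os-full,os-multi} divide a set of joint distributions according to their precise marginals, and use one imprecise copula for each choice of marginals. Here we put no restriction on the form of the joint credal set, and look for a single imprecise copula. Our hypothesis concerns instead the way in which the joint model changes when the variables are transformed.

\subsection{Invariant rules}

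\begin{definition}
A \emph{real rule} $\R$ assigns to any credal sets $\M_1,\dots,\M_k$ on any finite chains a credal set $\R(\M_1,\dots,\M_k)$ on their product, with marginals $\M_1,\dots,\M_k$. A \emph{vector rule} does the same for arbitrary finite ordered sets, that is, up to isomorphism, for finite subsets of the spaces $\reals^d$. A rule is \emph{invariant} when
\[
(f_1\times\dots\times f_k)\,\R(\M_1,\dots,\M_k)=\R(f_1\M_1,\dots,f_k\M_k)
\]
for all increasing maps $f_1,\dots,f_k$ between such sets.
\end{definition}

Invariance means that we may transform the variables either before or after combining them. The natural extension, the strong product and the forward irrelevant product \cite{forward} are examples. We shall often use the inclusion $\supseteq$, saying that an element of the right-hand side can be \emph{lifted} to $\R(\M_1,\dots,\M_k)$. For precise models and all measurable maps, the analogous condition characterises the product measure, as proved by Bloch and Fritz \cite{bloch}.

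In the rest of this subsection $\R$ is an invariant real rule. We fix all the marginals but one, and write $\R(\M)$ for the resulting set of laws of $(X,Y)$, where $Y$ collects the remaining variables. A probability on $\{0,\dots,r\}$ is identified with the vector $t_j=P(X<j)$, $j=1,\dots,r$, in
\[
D_r:=\{t:0\leq t_1\leq\dots\leq t_r\leq1\}.
\]
Deleting a coordinate of $t$ corresponds to merging two adjacent points, which is an increasing map.

\begin{lemma}\label{le:transport}
Let $\Theta$ be a non-empty compact convex subset of a Euclidean space, and let $H,K:\Theta\to D_r$ be affine maps such that $H\leq K$ on $\Theta$, or $H\geq K$ on $\Theta$. For every $P\in\R(H(\Theta))$ there are random variables $X,X',Y$ and points $\theta_1,\dots,\theta_r\in\Theta$ such that:
\begin{itemize}
\item[(a)] $(X,Y)$ has law $P$, and the law of $(X',Y)$ belongs to $\R(K(\Theta))$;
\item[(b)] $X'\leq X$ if $H\leq K$, and $X'\geq X$ if $H\geq K$;
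\item[(c)] the events $\{X<j\}$ and $\{X'<j\}$ differ by an event of probability $|H_j(\theta_j)-K_j(\theta_j)|$;
\item[(d)] if $H_1=K_1$ on $\Theta$, then $H_1(\theta_j)=P(X<1)$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that $H\leq K$. We replace $H_j$ by $K_j$ successively for $j=r,\dots,1$. For the step $j$, consider the credal set
\[
L=\{(H_1,\dots,H_j,K_j,\dots,K_r)(\theta):\theta\in\Theta\}\subseteq D_{r+1}.
\]
Deleting the coordinate $K_j$ gives the credal set before this step, and deleting $H_j$ gives the one after it. Lift the current law to $\R(L)$ along the first deletion, let $\theta_j$ be a parameter of the marginal of the lift, and apply the second deletion. This couples the current law with an element of the next joint credal set. In the coupling, $Y$ and the events $\{X<l\}$ with $l\neq j$ are unchanged, while $\{X<j\}$ is enlarged by an event of probability $K_j(\theta_j)-H_j(\theta_j)$.

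Gluing the $r$ couplings along their common marginals gives (a), (b) and (c). If $H_1=K_1$, the event $\{X<1\}$ is almost surely the same at all the steps, whence (d). When $H\geq K$ we proceed in the same way in the order $j=1,\dots,r$, using $(K_1,\dots,K_j,H_j,\dots,H_r)$.
\end{proof}

The main step is to show that a loss of information about a marginal cannot produce a gain of information about the joint model. To do this we shall store a mixing weight in a set of very small probability, where we can control its value.

\begin{proposition}\label{pr:monotone}
If $\R$ is an invariant real rule and $\M\subseteq\M'\subseteq D_r$ are credal sets, then $\R(\M)\subseteq\R(\M')$.
\end{proposition}

\begin{proof}
Take $P\in\R(\M)$ and an integer $n\geq2$. For $t\in D_r$ define $\widehat t\in D_r$ by $\widehat t_j=\frac1n+(1-\frac1n)t_j$, so that $0\leq\widehat t_j-t_j\leq\frac1n$. We modify $P$ in four steps, keeping track of the $r$ events $\{X<j\}$. When extra coordinates are present, these are the events corresponding to the last $r$ coordinates.

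\emph{Step 1.} Lemma~\ref{le:transport}, with $\Theta=\M$, takes $P$ to an element of $\R(\widehat\M)$, where $\widehat\M=\{\widehat t:t\in\M\}$. Each of the $r$ events changes by probability at most $1/n$.

\emph{Step 2.} Put $s_l(\lambda)=(l-\lambda)/n^2$ for $l=1,\dots,n$ and $\lambda\in[0,1]$. The set
\[
\Big\{(s_1(\lambda_1),\dots,s_n(\lambda_n),\widehat t\,):\ \lambda_l\geq0,\ \sum_l\lambda_l\leq1,\ t\in\M\Big\}\subseteq D_{n+r}
\]
is a credal set, and deleting its first $n$ coordinates gives $\widehat\M$. Lift the current law to it. The marginal of the lift satisfies $\lambda^*:=\lambda_l\leq1/n$ for some $l$. Deleting the other $n-1$ extra coordinates, we obtain an element of $\R(L)$, where
\[
L=\{(s_l(\lambda),\widehat t\,):\lambda\in[0,1],\ t\in\M\},
\]
whose marginal has first coordinate $s_l(\lambda^*)$. The $r$ events have not changed.

\emph{Step 3.} Consider the compact convex set
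\[
\Theta=\{(\lambda,y,z,z'):\lambda\in[0,1],\ y\in(1-\lambda)\M,\ z\in\lambda\M,\ z'\in\lambda\M'\}
\]
and the three affine maps from $\Theta$ to $D_{r+1}$ given by
\[
(s_l(\lambda),\widehat{y+z})\ \geq\ (s_l(\lambda),\widehat y\,)\ \leq\ (s_l(\lambda),\widehat{y+z'}).
\]
The image of the first is $L$. Apply Lemma~\ref{le:transport} to pass from the first to the second, and again to pass to the third. Since $s_l$ is injective, item (d) implies that all the parameters $\theta_j$ involved have $\lambda=\lambda^*$. The coordinates of $z$ and $z'$ are at most $\lambda$, so each of the $r$ events changes by probability at most $2/n$ in total.

\emph{Step 4.} The vector $y+z'$ belongs to $\M'$, because $\M\subseteq\M'$, and ranges over all of $\M'$ when $\lambda=1$. Deleting the extra coordinate therefore gives an element of $\R(\widehat{\M'})$. Lemma~\ref{le:transport}, with $\Theta=\M'$, takes it to $\R(\M')$, changing each event by probability at most $1/n$.

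The $r$ events determine $X$, and $Y$ has not been modified. Thus $P$ is within total variation distance $4r/n$ of $\R(\M')$. As $n$ is arbitrary and $\R(\M')$ is closed, $P\in\R(\M')$.
\end{proof}

\subsection{The representation theorem}

We can now establish both implications of Sklar's theorem for invariant rules.

\begin{theorem}[{\bf Sklar's theorem for invariant rules}]\label{th:sklar}
Let $\R$ be an invariant real rule. There is a unique non-empty closed convex set $\C$ of copulas such that
\begin{equation}\label{eq:precise}
\R(F_1,\dots,F_k)=\{C[F_1,\dots,F_k]:C\in\C\}
\end{equation}
for all precise marginals. For arbitrary credal sets $\M_i$ on finite chains, with $p$-boxes $(\ldf_i,\udf_i)$, the following statements hold:
\begin{itemize}
\item[(a)] $C[F_1,\dots,F_k]\in\R(\M_1,\dots,\M_k)$ whenever $C\in\C$ and $F_i\in\M_i$.
\item[(b)] For every $P\in\R(\M_1,\dots,\M_k)$ there are $C',C''\in\C$ such that
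\[
C'[\ldf_1,\dots,\ldf_k]\succeq P\succeq C''[\udf_1,\dots,\udf_k].
\]
\item[(c)] The $p$-box of $\R(\M_1,\dots,\M_k)$ is given by Eq.~\eqref{eq:sklar}, where $\lcop,\ucop$ are the envelopes of $\C$.
\item[(d)] If the $\M_i$ are $p$-boxes, the lower and upper previsions of every increasing function $h$ are
\[
\min_{C\in\C}C[\udf_1,\dots,\udf_k](h)\quad\text{and}\quad\max_{C\in\C}C[\ldf_1,\dots,\ldf_k](h).
\]
\end{itemize}
Conversely, every non-empty closed convex set of copulas arises from an invariant real rule.
\end{theorem}

\begin{proof}
Let $\C$ be the set of copulas $C$ such that $C[F_1,\dots,F_k]\in\R(F_1,\dots,F_k)$ for all precise marginals. It is closed and convex.

Take $P\in\R(F_1,\dots,F_k)$. Let $G\subseteq[0,1]$ be a finite set containing $0$ and all the values of the $F_i$, and let $F_G(g)=g$ on the chain $G\setminus\{0\}$. Every distribution function with values in $G$ is the image of $F_G$ under its quantile function, which is increasing. Hence $P$ lifts to $\R(F_G,\dots,F_G)$, and the lift equals $C_G[F_G,\dots,F_G]$ for some copula $C_G$. By invariance and Eq.~\eqref{eq:cop-inv}, $C_G[F_1,\dots,F_k]=P$, and $C_G[F_1',\dots,F_k']\in\R(F_1',\dots,F_k')$ whenever the $F_i'$ take their values in $G$. A cluster point $C$ of the net $(C_G)$, directed by inclusion, therefore belongs to $\C$ and satisfies $C[F_1,\dots,F_k]=P$. This proves Eq.~\eqref{eq:precise}.

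This equation determines the restrictions of the elements of $\C$ to every finite grid. By the Lipschitz property, these determine the closed set $\C$, whence uniqueness.

\begin{itemize}
\item[(a)] Apply Proposition~\ref{pr:monotone} to each marginal in turn.
\item[(b)] Apply Lemma~\ref{le:transport} to each marginal in turn, with $\Theta=\M_i$, $H$ the identity and $K$ constant and equal to $\udf_i$. We obtain an element of $\R(\udf_1,\dots,\udf_k)$ dominated by $P$, and Eq.~\eqref{eq:precise} provides $C''$. Using $\ldf_i$ instead gives $C'$.
\item[(c)] The indicator of an orthant is decreasing, so (b) shows that every $P$ in the joint credal set respects the bounds in Eq.~\eqref{eq:sklar}. At a given point, choose $F_i\in\M_i$ with $F_i(x_i)=\ldf_i(x_i)$, and then $C\in\C$ attaining $\lcop$ at these values. By (a) the lower bound is attained. The upper bound is analogous.
\item[(d)] This follows from (a) and (b), since now $\ldf_i,\udf_i\in\M_i$.
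\end{itemize}

For the converse, let $\R(\M_1,\dots,\M_k)$ be the closed convex hull of the probabilities in (a). It has the right marginals, satisfies Eq.~\eqref{eq:precise}, and is invariant by Eq.~\eqref{eq:cop-inv}.
\end{proof}

We call $(\lcop,\ucop)$ the \emph{imprecise copula of the rule}. For an invariant vector rule, this refers to its restriction to chains.

\begin{remark}\label{re:downsets}
The map that is $0$ on an orthant and $1$ elsewhere is increasing. Item (c), applied to the images of the marginals under such maps, shows that Eq.~\eqref{eq:sklar} also holds for invariant vector rules. For the same reason it holds for any extension of an invariant rule to coherent lower previsions on $\realsexp$ or $\realsexp^d$ that commutes with increasing maps onto finite chains. $\blacklozenge$
\end{remark}

It is essential that the rule be defined for all credal sets, even if we only want to apply it to $p$-boxes:

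\begin{example}
Consider the credal sets on finite chains that contain their lower distribution function. This class includes the $p$-boxes and is closed under increasing maps. On it, let $\R(\M_1,\M_2)$ be the convex hull of the products $F_1\cdot\ldf_2$ and $\ldf_1\cdot F_2$, with $F_i\in\M_i$. This set has marginals $\M_1,\M_2$, and the construction commutes with increasing maps. However, its upper distribution function is $\max\{\udf_1\ldf_2,\ldf_1\udf_2\}$. For two vacuous marginals on $\{0,1\}$ its value at $(0,0)$ is $0$, whereas Eq.~\eqref{eq:sklar} would give $1$. $\blacklozenge$
\end{example}

\section{Combining multivariate marginals}\label{sec:vector}

We now let each $x_i$ in Eq.~\eqref{eq:sklar} be a vector. This is needed as soon as we want to use a joint model as a marginal in a further combination. In the precise case, the impossibility theorem of \cite{genest} has led to replacing copulas by objects of higher dimension, such as linkages \cite{linkages} and vector copulas \cite{fan}. In the imprecise case, the multivariate results in \cite{os-multi} concern real marginals, and the application of a copula to the lower probabilities of arbitrary events is discussed in \cite{malinowski}. We keep the formula as it stands, and ask when it is coherent.

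\begin{definition}
A pair $(\lcop,\ucop)$ of semicopulas is \emph{$(d_1,\dots,d_k)$-admissible} when Eq.~\eqref{eq:sklar} defines a coherent $p$-box for all coherent $p$-boxes $(\ldf_i,\udf_i)$ on $\realsexp^{d_i}$. It is \emph{$d$-admissible} when this holds with all $d_i=d$, and \emph{universal} when it is $d$-admissible for every $d$.
\end{definition}

Let us first reduce this property to finite precise models.

\begin{lemma}\label{le:finite}
A pair of semicopulas is $(d_1,\dots,d_k)$-admissible if and only if the following holds. For all finitely supported probabilities $\mu_i$ on $\reals^{d_i}$, all orthants $S_i$, and each $c\in\{\lcop(u),\ucop(u)\}$, where $u_i=\mu_i(S_i)$, there is a coupling $P$ of the $\mu_i$ such that $P(S_1\times\dots\times S_k)=c$ and
\begin{equation}\label{eq:bounds}
\lcop(q)\leq P(Q_1\times\dots\times Q_k)\leq\ucop(q),\qquad q_i=\mu_i(Q_i),
\end{equation}
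for all orthants $Q_i$.
\end{lemma}

\begin{proof}
On a finite grid containing $\pm\infty$ in each coordinate, a distribution function agrees with that of a finitely supported probability. It suffices to put the volume of each cell at its upper corner, replacing $+\infty$ by a large real number.

Assume admissibility, and apply Eq.~\eqref{eq:sklar} to the precise marginals $\mu_i$. Take the grid generated by their atoms. Every orthant meets the support of $\mu_i$ in the same set as an orthant with corner on the grid, so we need only consider the latter. Some distribution function in the joint $p$-box takes the value $c$ at the corner of $S_1\times\dots\times S_k$. Its marginals are the $\mu_i$, because $1$ is neutral for $\lcop$ and $\ucop$, and its discretisation on the grid is the required coupling.

Conversely, take coherent marginal $p$-boxes and a point $x$. Choose distribution functions $F_i$ in them with $F_i(x_i)=\udf_i(x_i)$, and discretise them on a finite grid containing $x$. Since $\lcop$ and $\ucop$ are increasing, the hypothesis gives a distribution function that lies between $\ldf$ and $\udf$ on the grid and equals $\udf$ at $x$. By compactness, one distribution function does so for all finite grids. The same argument applies to $\ldf$.
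\end{proof}

By adding constant coordinates, we see that admissibility is preserved when the dimensions decrease. The $1$-admissible pairs are exactly the imprecise copulas: use uniform marginals for one implication, and Sklar's theorem for the other. In particular, the bounds of an admissible pair are continuous.

\subsection{Two marginals}

For $k=2$, consider the following conditions:
\begin{itemize}
\item[(V1)] $\lcop(u,v)+\ucop(1-u,v)=v$ for all $u,v\in[0,1]$.
\item[(V2)] For every $v$, $\lcop(u,v)/u$ is increasing and $\ucop(u,v)/u$ is decreasing in $u\in(0,1]$.
\end{itemize}
Let (V1$'$) and (V2$'$) be the conditions obtained by exchanging the roles of the two arguments. When (V1) holds and $\ucop$ is a copula, (V2) amounts to the classical left tail decreasing and right tail increasing properties of $\ucop$ \cite[Chapter~5]{nelsen}.

\begin{theorem}\label{th:two}
Let $\lcop,\ucop$ be bivariate semicopulas, and let $m,n\geq2$.
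\begin{itemize}
\item[(a)] $(\lcop,\ucop)$ is $(m,1)$-admissible if and only if it satisfies {\rm(V1)} and {\rm(V2)}.
\item[(b)] $(\lcop,\ucop)$ is $(m,n)$-admissible if and only if it satisfies {\rm(V1)}, {\rm(V2)}, {\rm(V1$'$)} and {\rm(V2$'$)}.
\end{itemize}
In particular, for two marginals every $2$-admissible pair is universal.
\end{theorem}

\begin{proof}
\emph{Necessity.} By symmetry it is enough to derive (V1) and (V2) from $(2,1)$-admissibility. Fix a real marginal and an orthant $T$ of probability $v$. For a coupling $P$ as in Lemma~\ref{le:finite}, write $\nu(Q)=P(Q\times T)$. This is a measure of total mass $v$.

Let first $\mu_1$ have two incomparable atoms, with masses $u$ and $1-u$. Each is cut out by an orthant. A coupling that attains $\lcop(u,v)$ on the first gives $v-\lcop(u,v)\leq\ucop(1-u,v)$. One that attains $\ucop(1-u,v)$ on the second gives $v-\ucop(1-u,v)\geq\lcop(u,v)$. These two inequalities are (V1).

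Next let $\mu_1$ give mass $1-u$ to the origin and mass $u/r$ to each point $(j,r+1-j)$, $j=1,\dots,r$. The origin is cut out by an orthant, and so is the origin together with any one other atom. Take a coupling that attains $\lcop(1-u,v)$ at the origin. By (V1) the other atoms have total $\nu$-mass $\ucop(u,v)$, so one of them has at most $\ucop(u,v)/r$. Therefore
\[
\lcop(1-u+u/r,v)\leq\lcop(1-u,v)+\ucop(u,v)/r,
\]
which by (V1) says that $\ucop(cu,v)\geq c\,\ucop(u,v)$ for $c=1-1/r$. Attaining $\ucop(1-u,v)$ at the origin, and choosing an atom of largest $\nu$-mass among the others, gives likewise $\lcop(cu,v)\leq c\,\lcop(u,v)$. By iteration both inequalities hold for all $c=(1-1/r)^l$. These numbers are dense in $[0,1]$, and the monotonicity of $\lcop,\ucop$ extends the inequalities to every $c\in[0,1]$. This is (V2).

\emph{Sufficiency.} Comparing with $u=1$ in (V2), we get $\lcop\leq C_{\rm P}\leq\ucop$. Put $D=\ucop-C_{\rm P}\geq0$. We claim that, for $u\in(0,1)$, $\alpha,\beta,w\in[0,1]$ and $q=\alpha u+\beta(1-u)$,
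\begin{equation}\label{eq:key}
(\alpha-\beta)D(u,w)\leq D(q,w).
\end{equation}
If $q\leq u$, this follows from $\alpha-\beta\leq q/u$, because $D(s,w)/s$ is decreasing in $s$. If $q\geq u$, it follows from $\alpha-\beta\leq(1-q)/(1-u)$, because
\[
\frac{D(s,w)}{1-s}=w-\frac{\lcop(1-s,w)}{1-s}
\]
is increasing in $s$.

Let $\mu_1,\mu_2$ be finitely supported, let $S$ be an arbitrary event with $\mu_1(S)=u$, and let $T$ be an orthant with $\mu_2(T)=v$. We shall construct a coupling with $P(S\times T)=\ucop(u,v)$ that satisfies the upper bound in Eq.~\eqref{eq:bounds} for all events $Q_1$ and all orthants $Q_2$. This suffices: by (V1), the lower bound follows by taking the complement of $Q_1$, and it is attained by starting from the complement of $S$. If $u$ or $v$ is $0$ or $1$, the product coupling works. Otherwise, write $\alpha=\mu_1(Q_1\mid S)$ and $\beta=\mu_1(Q_1\mid S^c)$.

\begin{itemize}
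\item[(a)] Let $G$ be the distribution function of $\mu_2$. Draw $X$ from $\mu_1$. Then draw $Y$ from the distribution function $\ucop(u,G)/u$ if $X\in S$, and from $\lcop(1-u,G)/(1-u)$ otherwise. By (V1), $Y$ has law $\mu_2$, and
\[
P(Q_1\times Q_2)=q_1q_2+(\alpha-\beta)D(u,q_2)\leq\ucop(q_1,q_2)
\]
by Eq.~\eqref{eq:key}, with equality when $Q_1=S$.

\item[(b)] Conditions (V1) and (V1$'$) imply $D(u,v)=D(1-u,1-v)$. Give the sets $S\times T$, $S^c\times T$, $S\times T^c$ and $S^c\times T^c$ the respective masses
\[
\ucop(u,v),\quad\lcop(1-u,v),\quad\lcop(u,1-v),\quad\ucop(1-u,1-v),
\]
spread proportionally to $\mu_1\times\mu_2$. This is a coupling. Writing $\alpha'=\mu_2(Q_2\mid T)$ and $\beta'=\mu_2(Q_2\mid T^c)$, we have
\[
P(Q_1\times Q_2)=q_1q_2+(\alpha-\beta)(\alpha'-\beta')D(u,v).
\]
We must bound the last term by $D(q_1,q_2)$. This is immediate if $(\alpha-\beta)(\alpha'-\beta')\leq0$. If both factors are positive, apply Eq.~\eqref{eq:key} and then its analogue in the second argument. If both are negative, do the same with $S^c,T^c$ in place of $S,T$, using $D(u,v)=D(1-u,1-v)$. \qedhere
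\end{itemize}
\end{proof}

Since (V2) implies $\lcop\leq C_{\rm P}\leq\ucop$, the case $\lcop=\ucop$ gives back the theorem of \cite{genest}. With imprecision there are many other solutions.

\begin{example}\label{ex:concave}
Let $C$ be a copula that is concave in each argument and radially symmetric, meaning that $C(u,v)=u+v-1+C(1-u,1-v)$. Then $\ucop=C$ and $\lcop(u,v)=v-C(1-u,v)$ satisfy the four conditions, and form a universal pair. Two instances are
\[
\big((1-\varepsilon)C_{\rm P}+\varepsilon C_{\rm L},\ (1-\varepsilon)C_{\rm P}+\varepsilon C_{\rm M}\big),\qquad\varepsilon\in[0,1],
\]
and the Gaussian copulas with correlations $-\rho$ and $\rho$, for $\rho\geq0$. The latter are the bounds in Borell's inequality for correlated Gaussian vectors \cite{borell}. On the other hand, a copula that is not radially symmetric is never a bound of a $2$-admissible pair. $\blacklozenge$
\end{example}

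Universal pairs can be nested in any way, since each combination produces a coherent $p$-box. The result does not depend on the grouping when the same associative pair is used throughout. To find these pairs, recall the \emph{Frank copulas}
\[
C_\theta(u,v)=-\frac1\theta\log\Big(1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\Big),
\]
with the limit cases $C_{-\infty}=C_{\rm L}$, $C_0=C_{\rm P}$ and $C_\infty=C_{\rm M}$. They are associative and radially symmetric, and $C_\theta\leq C_{\rm P}$ exactly when $\theta\leq0$. We use two classical results. First, a continuous associative semicopula $T$ is commutative \cite[Chapter~2]{kmp}. Second, if $u+v-T(u,v)$ is also increasing and associative, then $T$ is a Frank copula or an ordinal sum of Frank copulas \cite{frank}. In the latter case, unless it is itself a Frank copula, $T(e,e)=e$ for some $e\in(0,1)$.

\begin{corollary}\label{co:frank}
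A pair of associative semicopulas is $(2,1)$-admissible if and only if it equals $(C_{-\theta},C_\theta)$ for some $\theta\in[0,\infty]$. In that case it is universal.
\end{corollary}

\begin{proof}
If the pair is admissible, its bounds are continuous and hence commutative. Then (V1$'$) follows from (V1), and together they give
\[
u+v-\lcop(u,v)=1-\lcop(1-u,1-v).
\]
The right-hand side is increasing and associative. Since $\lcop(e,e)\leq e^2<e$ on $(0,1)$ and $\lcop\leq C_{\rm P}$, we obtain $\lcop=C_{-\theta}$ with $\theta\geq0$. Direct substitution shows that $C_{-\theta}(u,v)+C_\theta(1-u,v)=v$, so $\ucop=C_\theta$ by (V1).

Conversely, for $0<\theta<\infty$ the map $C_\theta(\cdot,v)$ has the form $-\theta^{-1}\log(1-c+ce^{-\theta u})$ with $c\in[0,1]$, and is therefore concave. The limit cases are concave too, and Example~\ref{ex:concave} applies.
\end{proof}

\subsection{Any number of marginals}

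For general $k$, universality can be decided by looking at binary variables. A \emph{table} is the law $\tau$ of a random vector $\xi\in\{0,1\}^k$. Its \emph{mean} is $\E\xi$ and its \emph{value} is $\tau(1,\dots,1)$.

\begin{definition}
The law of a finitely-valued random vector $(\xi_1,\dots,\xi_k)$ \emph{fits} $(\lcop,\ucop)$ \emph{with error} $\varepsilon$ when, for all functions $g_i$ with values in $[0,1]$,
\[
\lcop(q)-\varepsilon\leq\E\prod_{i=1}^kg_i(\xi_i)\leq\ucop(q)+\varepsilon,\qquad q_i=\E g_i(\xi_i).
\]
When $\varepsilon=0$ we simply say that it \emph{fits} the pair.
\end{definition}

Suppose that, given $\xi$, we draw variables $\xi_i'$ independently, the law of $\xi_i'$ depending only on $\xi_i$. We call this a \emph{local randomisation}. It preserves the property of fitting with error $\varepsilon$, as we see by replacing $g_i(\xi_i')$ by its conditional expectation given $\xi_i$.

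\begin{lemma}\label{le:tables}
Let $(\lcop,\ucop)$ be $2r$-admissible. For every $u\in[0,1]^k$ and $c\in\{\lcop(u),\ucop(u)\}$, there is a table with mean $u$ and value $c$ that fits the pair with error $k/r$.
\end{lemma}

\begin{proof}
On $\{0,1\}\times\{1,\dots,r\}$, let $\mu_i$ give mass $u_i/r$ to each point $(1,j)$ and $(1-u_i)/r$ to each point $(0,j)$. Identify these points with the unit vectors of $\reals^{2r}$, so that every subset is cut out by an orthant. Let $P$ be given by Lemma~\ref{le:finite} for the sets $\{1\}\times\{1,\dots,r\}$, and let $\tau$ be the joint law of the $k$ binary components. It has mean $u$ and value $c$.

Assume first that the values of the $g_i$ are multiples of $1/r$. Independently for each $i$, form $Q_i$ by choosing uniformly at random $rg_i(0)$ of the points $(0,j)$ and $rg_i(1)$ of the points $(1,j)$. Then $\mu_i(Q_i)=\E g_i(\xi_i)$ for every choice, and the average of $P(Q_1\times\dots\times Q_k)$ is $\E\prod_ig_i(\xi_i)$. Averaging Eq.~\eqref{eq:bounds} gives the required inequalities with no error.

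For general $g_i$, round down to multiples of $1/r$ for the upper bound, and round up for the lower one. The product changes by at most $k/r$, and $\lcop,\ucop$ are increasing.
\end{proof}

\begin{theorem}\label{th:universal}
For a pair $(\lcop,\ucop)$ of $k$-variate semicopulas, the following are equivalent:
\begin{itemize}
\item[(a)] It is universal.
\item[(b)] For every $u\in[0,1]^k$ and $c\in\{\lcop(u),\ucop(u)\}$, some table with mean $u$ and value $c$ fits it.
\item[(c)] It is the imprecise copula of an invariant vector rule.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take a limit point, as $r\to\infty$, of the tables in Lemma~\ref{le:tables}.

(b)$\Rightarrow$(c). Let $\R(\M_1,\dots,\M_k)$ be the closed convex hull of the laws that fit the pair and have their marginals in the $\M_i$. Taking constant $g_i$ in (b) gives $\lcop\leq C_{\rm P}\leq\ucop$. Hence all product measures fit the pair, and $\R$ has the right marginals.

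The image of a fitting law under $f_1\times\dots\times f_k$ fits. Conversely, take a fitting law with marginals $f_i\mu_i$, where $\mu_i\in\M_i$. Randomise it locally, using the conditional laws of $\mu_i$ given $f_i$. The result is a fitting law with marginals $\mu_i$, whose image is the given one. Since these images commute with closed convex hulls, $\R$ is invariant.

Finally, for precise binary marginals and events of probabilities $u_i$, every fitting law gives their product a probability in $[\lcop(u),\ucop(u)]$, and by (b) both ends are attained. So $(\lcop,\ucop)$ is the imprecise copula of $\R$.

(c)$\Rightarrow$(a). Regard the supports of finitely supported $\mu_1,\dots,\mu_k$ as ordered sets. By Remark~\ref{re:downsets}, the elements of $\R(\mu_1,\dots,\mu_k)$ satisfy Eq.~\eqref{eq:bounds}, and each bound is attained by one of them. Now apply Lemma~\ref{le:finite}.
\end{proof}

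\subsection{The role of the dimension}

In view of Theorem~\ref{th:two}, we might expect marginals of some fixed dimension to be enough for checking universality. This fails as soon as there are three of them. We measure the distance between two pairs by the larger of the uniform distances between their corresponding bounds. Let $e_k(d)$ be the supremum, over the $d$-admissible pairs, of their distance to the set of universal pairs.

\begin{theorem}\label{th:dimension}
Let $k\geq3$ and $d\geq2$. There is a $d$-admissible pair that is not $(d+1)$-admissible. Moreover,
\[
\frac1{192\,d}\leq e_k(d)\leq\frac{3k}d.
\]
\end{theorem}

\begin{proof}
\emph{The upper bound.} Let $(\lcop,\ucop)$ be $d$-admissible and put $r=\lfloor d/2\rfloor\geq d/3$. The set $\mathcal T$ of tables that fit the pair with error $k/r$ is compact, since $\lcop,\ucop$ are continuous. Let $\lcop'(u)$ and $\ucop'(u)$ be the smallest and largest values of the tables in $\mathcal T$ with mean $u$. By Lemma~\ref{le:tables} they are well defined, and
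\[
\lcop-k/r\leq\lcop'\leq\lcop,\qquad\ucop\leq\ucop'\leq\ucop+k/r.
\]
Given $\tau\in\mathcal T$ and functions $g_i$, draw binary variables $\xi_i'$ independently with conditional means $g_i(\xi_i)$. The new table belongs to $\mathcal T$, and has mean $(\E g_i(\xi_i))_i$ and value $\E\prod_ig_i(\xi_i)$. Thus every $\tau\in\mathcal T$ fits $(\lcop',\ucop')$.

By turning zeros into ones at random we can reach any larger mean without decreasing the value, so $\ucop'$ is increasing. Turning ones into zeros shows the same for $\lcop'$. Clearly $1$ is neutral for both. Hence $(\lcop',\ucop')$ is universal by Theorem~\ref{th:universal}.

\emph{A $d$-admissible pair.} Put $\delta=1/(2d-1)$, $\varphi(u)=u(1-u)$, and
\[
b(u)=\begin{cases}\min\{u,1-u\}&\text{if }u\leq1-\delta,\\ u-1+2\delta&\text{if }u\geq1-\delta.\end{cases}
\]
Define $\ucop$ with the sign $+$, and $\lcop$ with the sign $-$, by
\[
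\big(u_1u_2u_3\pm b(u_1)\varphi(u_2)\varphi(u_3)\big)\prod_{i>3}u_i.
\]
These are semicopulas, because $b$ and $\varphi$ are $1$-Lipschitz, lie between $0$ and the identity, and $\varphi(1)=0$.

Take $\mu_i,S_i,u_i$ as in Lemma~\ref{le:finite}, with $\mu:=\mu_1$ on $\reals^d$. We use the same symbol for an event and its indicator. Suppose that $h:\reals^d\to[-1,1]$ satisfies
\begin{equation}\label{eq:h}
\mu(hS_1)=b(u_1),\qquad|\mu(hQ)|\leq b(\mu(Q))\quad\text{for all orthants }Q.
\end{equation}
The densities $1\pm h(x_1)(S_2(x_2)-u_2)(S_3(x_3)-u_3)$ with respect to $\mu_1\times\dots\times\mu_k$ then define two couplings. For $i=2,3$, the covariance of $S_i$ and $Q_i$ is at most $\varphi(q_i)$ in absolute value, and equals $\varphi(u_i)$ when $Q_i=S_i$. So these couplings satisfy Eq.~\eqref{eq:bounds} and attain the two bounds. It remains to find $h$.

If $u_1\leq1-\delta$, take $h=b(u_1)\big(S_1/u_1-S_1^c/(1-u_1)\big)$, or $h=0$ if $u_1=0$. Then $|h|\leq1$ and $\mu(h)=0$, whence $|\mu(hQ)|\leq\min\{\mu(Q),1-\mu(Q)\}\leq b(\mu(Q))$.

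If $u_1>1-\delta$, let $w_j$ be the indicator of the upper tail of mass $\delta$ of the $j$-th coordinate, with a fractional value at the threshold if needed. Thus
\[
\mu\big(w_j\{z_j>c\}\big)=\min\{\delta,\mu(z_j>c)\}\quad\text{for all }c.
\]
Since $\mu(\max_jw_j)\leq d\delta\leq\frac12+\delta\leq1$, there is a function $w$ with $\max_jw_j\leq w\leq1$ and $\mu(w)=\frac12+\delta$. Put $h=2w-1$, so that $\mu(h)=2\delta$.

Let $Q$ be an orthant and $t=\mu(Q^c)$. The set $Q^c$ is a union of $d$ sets $\{z_j>c_j\}$. Either one of them has mass at least $\delta$, or $w=1$ almost surely on all of them. In both cases $\mu(wQ^c)\geq\min\{t,\delta\}$, and therefore
\[
2\delta-t\leq\mu(hQ)\leq2\delta+t-2\min\{t,\delta\}.
\]
For $t\leq\delta$, which includes $Q=S_1$, this gives $\mu(hQ)=2\delta-t=b(1-t)$. For $t>\delta$ it gives $|\mu(hQ)|\leq t$, and also $|\mu(hQ)|\leq1-t$ because $|h|\leq1$. This proves Eq.~\eqref{eq:h}, so the pair is $d$-admissible.

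\emph{It is not $(d+1)$-admissible.} Let $\mu$ give mass $\delta$ to each unit vector of $\reals^{d+1}$, and the remaining mass $(d-2)\delta$ to the origin. Take $u_2=u_3=\frac12$, and let all the other $S_i$ be the whole space. Suppose that a coupling $P$ satisfies Eq.~\eqref{eq:bounds} and attains $\ucop(u)$. The signed measure
\[
\sigma(Q)=16\big(P(Q\times S_2\times\dots\times S_k)-\mu(Q)/4\big)
\]
has total mass $2\delta$, and $|\sigma(Q)|\leq b(\mu(Q))$ for orthants. The support minus any one unit vector is cut out by an orthant, and $b(1-\delta)=\delta$. Hence each unit vector has $\sigma$-mass at least $\delta$, and the origin has $\sigma$-mass at most $-(d-1)\delta$. But the origin is also cut out by an orthant, so its $\sigma$-mass is at least $-(d-2)\delta$. This is a contradiction.

\emph{The lower bound.} Let $v=(\frac12,\frac12,1,\dots,1)\in[0,1]^{k-1}$. Every universal pair satisfies $\ucop'(1-\delta,v)\geq(1-\delta)\ucop'(1,v)$. To see this, take the table in Theorem~\ref{th:universal}(b) that attains $\ucop'(1,v)$, with $g_1=1-\delta$ and the other $g_i$ equal to the identity. For our pair, however,
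\[
(1-\delta)\ucop(1,v)-\ucop(1-\delta,v)=\frac{\delta(1-2\delta)}{16}\geq\frac{\delta}{48}.
\]
Its distance to any universal pair is thus at least $\delta/96\geq1/(192\,d)$.
\end{proof}

\section{Stochastic orders and invariant rules}\label{sec:orders}

In \cite{mmpv}, comparisons between marginal $p$-boxes are transferred to the joint distribution functions. Theorem~\ref{th:sklar} lets us treat the stronger order $\succeq$, based on the expectations of all increasing functions, under any invariant real rule.

Recall the six extensions of $\succeq$ to sets used in \cite{mmpv}. We write $\M\succeq_i\M'$ when $P\succeq P'$ holds with the following quantifiers over $P\in\M$ and $P'\in\M'$:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$i=1$&$i=2$&$i=3$&$i=4$&$i=5$&$i=6$\\ \hline
$\forall P\,\forall P'$&$\exists P\,\forall P'$&$\forall P'\,\exists P$&$\exists P\,\exists P'$&$\exists P'\,\forall P$&$\forall P\,\exists P'$\\ \hline
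\end{tabular}
\end{center}
A rule \emph{preserves} $\succeq_i$ when $\R(\M_1,\dots,\M_k)\succeq_i\R(\M_1',\dots,\M_k')$ for all $p$-boxes on finite chains such that $\M_j\succeq_i\M_j'$ for every $j$.

\begin{proposition}
Every invariant real rule preserves $\succeq_3$, $\succeq_4$ and $\succeq_6$. For each $i\in\{1,2,5\}$, it preserves $\succeq_i$ if and only if its set $\C$ of copulas is a singleton.
\end{proposition}

\begin{proof}
The case $i=4$ follows from Theorem~\ref{th:sklar}(a) and Eq.~\eqref{eq:cop-order}.

For $i=2,3$ the hypothesis implies $\ldf_j\leq\ldf_j'$. Given $P'\in\R(\M_1',\dots,\M_k')$, Theorem~\ref{th:sklar}(b) and Eq.~\eqref{eq:cop-order} provide $C\in\C$ with
\[
C[\ldf_1,\dots,\ldf_k]\succeq C[\ldf_1',\dots,\ldf_k']\succeq P'.
\]
The first term belongs to $\R(\M_1,\dots,\M_k)$, which settles $i=3$. If $\C$ is a singleton this term does not depend on $P'$, which settles $i=2$. The cases $i=6,5$ are symmetric, using $\udf_j\leq\udf_j'$.

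For $i=1$ we have $\udf_j\leq\ldf_j'$. If $\C=\{C\}$, then all $P,P'$ in the two joint credal sets satisfy $P\succeq C[\udf_1,\dots,\udf_k]\succeq C[\ldf_1',\dots,\ldf_k']\succeq P'$.

Finally, if $\C$ is not a singleton, there are precise marginals whose joint credal set has more than one element. Use them on both sides. Each of $\succeq_1$, $\succeq_2$ and $\succeq_5$ would give two different laws $P\succeq P'$ with the same marginals. This is impossible, since random vectors $X\geq X'$ with the same marginals coincide almost surely.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

Although an individual coherent $p$-box may have no imprecise copula, every invariant rule defined on all credal sets has one. With real marginals all imprecise copulas occur, and with vector marginals exactly the universal ones do. For two vector marginals these are described by a reflection identity and a monotonicity condition in each argument. Thus the dependence between arbitrary random vectors can be modelled by two functions on the unit square, provided that the bounds enclose independence and are reflections of each other in the way made precise in Theorem~\ref{th:two}.

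Several questions remain. The set $\C$ determines the joint $p$-box, but not the whole rule: the strong product and the forward irrelevant product both have $\C=\{C_{\rm P}\}$. The smallest invariant real rule with a given $\C$ is the one in the converse part of Theorem~\ref{th:sklar}, and it would be useful to describe the largest. Also, invariance is a sufficient condition for Eq.~\eqref{eq:sklar}, and we do not claim it for the independent natural extension, whose $p$-box was computed directly in \cite{mmpv}. Finally, for $k\geq3$ we have no explicit description of the $d$-admissible pairs for a fixed $d\geq2$, and the dependence of $e_k(d)$ on $k$ is open.

\end{document}
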